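# Distributed Nonblocking Supervisory Control of Timed Discrete-Event Systems with Delays and Losses: An Exact Existence Condition and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control problem of Hou and Li, in which independent timed subsystems must achieve a specification exactly while their supervisors communicate over lossy FIFO channels with bounded delays. The known existence conditions refer to a communication automaton of exponential size, and we show that one of them is not necessary. We give necessary and sufficient conditions on the plant $G$ itself. We then introduce a network parameter $\rho$, the bypass ratio. For a fixed number of supervisors, solvability can be decided in time $|G|^{O(\rho)}$ plus a polynomial in the input length, however large the delay bounds are. The supervisors need $|G|^{O(\rho)}$ memory and time per observation. We have $\rho=1$ whenever the delay bounds are equal or the topology has no undirected cycle. Conversely, unless $\mathrm{FPT}=\mathrm{W}[1]$, no recursively enumerable class of networks with a fixed number of supervisors and unbounded $\rho$ admits a polynomial-time test. On every fixed topology with an undirected cycle, the problem is PSPACE-complete for unary delay bounds. A manufacturing example illustrates the results.

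## I. Introduction

Supervisory control of discrete-event systems (DESs) originates in [1] and was extended to timed DESs in [2]. When several supervisors act without communication, a specification can be achieved only if it is coobservable [3]. For a fixed number of supervisors, this property can be tested in polynomial time [4]. Existence conditions for timed DESs without communication are given in [5]. Once the supervisors exchange messages over a network, the messages in transit become part of the system state, and the direct model grows exponentially.

Control with delayed communication between supervisors was studied in [6], and the delay-robustness of given timed controllers in [7]. A single supervisor fed by several timed channels is treated in [8]. A polynomial-time test for delay coobservability is given in [9], where each supervisor has one observation channel and delays are counted in events. Recent work on distributed diagnosis [10] uses time-stamped messages and also counts delays in events.

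The closest work is that of Hou and Li [11]. Their plant consists of independent subsystems with a common clock. A supervisor may receive messages on several lossy channels, delays are measured in ticks, and messages carry no time stamps. Their main theorem characterizes solvability by network controllability, network joint observability and a closure condition. All three refer to a communication automaton whose size is exponential in the number of messages that a channel can hold. The complexity of the problem is not determined in [11], and we know of no polynomial-time test for it, even with two supervisors and equal delay bounds.

This paper improves the theorem of [11] in three ways.

1. We show that network joint observability is not necessary, and we give exact conditions that do not involve the communication automaton (Theorem 1).
2. For a fixed number of supervisors, we decide these conditions and implement the supervisors at cost $|G|^{O(\rho)}$ (Theorem 2). Losses, unobservable events and preemption of $tick$ are all allowed.
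3. We show that, under standard complexity assumptions, bounded $\rho$ is exactly what makes the problem polynomial, and the exponent $O(\rho)$ is optimal (Theorem 3).

The algorithm rests on one observation. If the problem is solvable, then a group of subsystems that is attached to the others only by slow channels evolves independently of them over short periods. A few stored plant states can therefore replace the queues. This observation is related to separability of specifications [12] and to lookahead in distributed simulation [13]. Our existence condition follows the pattern of [3], [5], and our test runs several copies of the specification, as in [4]. The lower bound compares two message streams in the manner of the undecidability arguments in [6]. Stating the dichotomy for enumerable classes follows [14].

Section II recalls the model. Section III describes the observations without queues. Section IV presents the main theorems and an example, and Section V concludes. The proofs are in the Appendix.

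## II. Preliminaries

We use the model of [11]. The plant is a deterministic finite automaton
$$G=(Q,\tilde\Sigma,\delta,q_0,Q_m)=G_1\|\cdots\|G_n .$$
Let $\mathcal A=\{1,\dots,n\}$ and $|G|=|Q|+|\tilde\Sigma|$. Subsystem $G_i$ has the event set $\tilde\Sigma_i=\Sigma_i\cup\{tick\}$, and the sets $\Sigma_i$ are pairwise disjoint. A set $\Sigma_{for}$ of events other than $tick$ is enforceable. Three standing assumptions are made. Every cycle of $G$ contains $tick$, every state has an active event, and an enforceable event is active wherever $tick$ is not.

Supervisor $i$ controls $\tilde\Sigma_{c,i}\subseteq\tilde\Sigma_i$ and observes $\tilde\Sigma_{o,i}\subseteq\tilde\Sigma_i$. Both sets contain $tick$. We write $\tilde\Sigma_{uc,i}=\tilde\Sigma_i\setminus\tilde\Sigma_{c,i}$, $\tilde\Sigma_{uc}=\bigcup_i\tilde\Sigma_{uc,i}$, $\tilde\Sigma_c=\tilde\Sigma\setminus\tilde\Sigma_{uc}$, and $\mathcal A^c(\sigma)=\{i:\sigma\in\tilde\Sigma_{c,i}\}$. The natural projection onto $\tilde\Sigma_{o,i}$ is $P_{o,i}$. For $B\subseteq\mathcal A$, the projection onto $\{tick\}\cup\bigcup_{l\in B}\Sigma_l$ is $P_B$. The *date* of a letter in a string is the number of ticks before it.

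The specification is a nonempty language $K=\mathcal L_m(H)\subseteq\mathcal L_m(G)$. Here $H$ is an accessible subautomaton of $G$ that contains all transitions of $G$ between the states of its state set $Q_H$.

A *network* consists of a set of channels, called its *topology*, and a delay bound $N_{ji}\ge0$ for each channel $(j,i)$ from $j$ to $i\neq j$. Let $\mathrm{In}(i)$ be the set of supervisors with a channel to $i$. An instance of the control problem also specifies the events $\Sigma_{ji}\subseteq\tilde\Sigma_{o,j}\setminus\{tick\}$ sent on $(j,i)$, and the events $\Sigma_{L,ji}\subseteq\Sigma_{ji}$ that may be lost.

A state of the *communication automaton* $\tilde G$ consists of a state of $G$ and one queue per channel. The queues are initially empty. There are four kinds of transitions.

- An active plant event $\sigma\ne tick$ occurs. It is appended, with age $0$, to every queue $(j,i)$ with $\sigma\in\Sigma_{ji}$.
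- An active $tick$ occurs and increases all ages by one. It is possible only if no age then exceeds the bound of its channel.
- The head of a queue $(j,i)$ is delivered to supervisor $i$.
- A message of $\Sigma_{L,ji}$ is lost from any position of queue $(j,i)$.

A *run* is a string $\mu\in\mathcal L(\tilde G)$. Erasing deliveries and losses gives its plant string $\psi(\mu)$. The observation $\psi_i(\mu)$ lists, in order, the events of $\tilde\Sigma_{o,i}$ and the messages delivered to $i$. The languages $\mathcal L_m(\tilde G)$, $\mathcal L(\tilde H)$ and $\mathcal L_m(\tilde H)$ consist of the runs whose plant strings lie in $\mathcal L_m(G)$, $\mathcal L(H)$ and $K$, respectively.

A supervisor $S_i$ maps observations to subsets of $\tilde\Sigma_i$. A tuple $\gamma=[S_1,\dots,S_n]$ is *admissible* if the following hold for all $\mu\in\mathcal L(\tilde H)$ and all $i$.

1. $\tilde\Sigma_{uc,i}\subseteq S_i(\psi_i(\mu))$.
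2. If $\mu\,tick\in\mathcal L(\tilde G)$ and no $e\in\Sigma_{for}$ has $\mu e\in\mathcal L(\tilde H)$, then $tick\in S_i(\psi_i(\mu))$.

The closed-loop language $\mathcal L(\tilde G,\gamma)$ consists of the runs in which every prefix $\mu\sigma$ with $\sigma\in\tilde\Sigma_c$ satisfies $\sigma\in S_i(\psi_i(\mu))$ for all $i\in\mathcal A^c(\sigma)$. Let $\mathcal L_m(\tilde G,\gamma)=\mathcal L(\tilde G,\gamma)\cap\mathcal L_m(\tilde G)$. The tuple is *nonblocking* if the prefix closure $\overline{\mathcal L_m(\tilde G,\gamma)}$ equals $\mathcal L(\tilde G,\gamma)$.

The distributed nonblocking networked supervisory control problem (DNNSCP) of [11] is the following.

**Problem 1.** Find an admissible nonblocking $\gamma$ with $\mathcal L(\tilde G,\gamma)=\mathcal L(\tilde H)$ and $\mathcal L_m(\tilde G,\gamma)=\mathcal L_m(\tilde H)$.

## III. Modeling the Observations Without Queues

### A. Matching the messages

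**Definition 1.** Let $x$ and $y$ be strings with the same number $T$ of ticks, and let $(j,i)$ be a channel. A *matching* of $x$ with $y$ pairs some occurrences of letters of $\Sigma_{ji}$ in $x$ with occurrences of the same letters in $y$, one-to-one and in order. In each of the two strings, every unmatched occurrence of a letter of $\Sigma_{ji}\setminus\Sigma_{L,ji}$ must come after all matched occurrences and have date at least $T-N_{ji}$. The *lag* of a pair is its date in $x$ minus its date in $y$.

Unmatched letters stand for messages that were lost or are still in transit.

**Definition 2.** Let $s,s'\in\tilde\Sigma^*$, and let $t$ be a string over $\tilde\Sigma_{o,i}\cup\bigcup_{j\in\mathrm{In}(i)}\Sigma_{ji}$.

1. The string $t$ is *$i$-consistent* with $s$ if $P_{o,i}(t)=P_{o,i}(s)$ and, for each $j\in\mathrm{In}(i)$, some matching of $t$ with $s$ covers all letters of $\Sigma_{ji}$ in $t$ and has lags in $[0,N_{ji}]$.
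2. We write $s\sim_i s'$ if $P_{o,i}(s)=P_{o,i}(s')$ and, for each $j\in\mathrm{In}(i)$, some matching of $s$ with $s'$ has lags in $[-N_{ji},N_{ji}]$.

The *normal form* $\mathrm{nf}_i(t)$ is obtained in two steps. First delete the received letters after the last tick, or all received letters if there is no tick. Then, within each time unit, put the letters of $\Sigma_i$ first and group the received letters by increasing sender, keeping the order within each group.

**Proposition 1.**

1. For every run $\mu$, the observation $\psi_i(\mu)$ is $i$-consistent with $\psi(\mu)$.
2. We have $s\sim_i s'$ if and only if some $t$ is $i$-consistent with both strings.
3. Let $s\sigma\in\mathcal L(G)$ and $I\subseteq\mathcal A$. For each $i\in I$, let $t_i$ be $i$-consistent with $s\sigma$. Then there is a run $\mu\sigma$ with $\psi(\mu)=s$ and $\psi_i(\mu\sigma)=\mathrm{nf}_i(t_i)$ for all $i\in I$.

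*Proof.* See Appendix A.

### B. Bypass ratio and exchangeability

The *weight* of a channel $(j,i)$ is $N_{ji}+1$. A *path* may traverse channels in either direction, and its weight is the largest weight of its channels. Cycles are also undirected, and two opposite channels form a cycle.

**Definition 3.** A *bypass* of $(j,i)$ is a path from $j$ to a member of $\{i\}\cup(\mathrm{In}(i)\setminus\{j\})$. Let $b_{ji}$ be the least weight of a bypass. The *bypass ratio* of the network is
$$\rho=\max_{(j,i)}\left\lceil\frac{N_{ji}+1}{b_{ji}}\right\rceil ,$$
with $\rho=1$ if there are no channels.

A channel is a bypass of itself, so $b_{ji}\le N_{ji}+1$. Deleting channels cannot increase $\rho$. We have $\rho=1$ in each of the following cases:

- the topology is arbitrary and all delay bounds are equal;
- the topology has no cycle and the delay bounds are arbitrary;
- the topology is a tree of two-way links, and each link has the same bound in both directions.

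Fix a supervisor $i$. For $j\in\mathrm{In}(i)$, let the *group* $B_j$ consist of $j$ and all supervisors joined to $j$ by a path of weight less than $b_{ji}$. By Definition 3, $B_j$ contains neither $i$ nor another member of $\mathrm{In}(i)$. The groups are disjoint, because if $B_j$ met $B_{j'}$ and $b_{ji}\ge b_{j'i}$, then $j'$ would lie in $B_j$. Let $B_0$ be the set of the remaining supervisors, so that $i\in B_0$.

Let $h_j$ be the largest power of two not exceeding $b_{ji}$. Every channel with exactly one end in $B_j$ has weight at least $h_j$, and
$$N_{ji}+1\le 2\rho h_j. \tag{1}$$

**Definition 4.** Let $B\subseteq\mathcal A$ and $h\ge1$. We call $H$ *$(B,h)$-exchangeable* if the following holds. Whenever $v$ and $v'$ are defined in $H$ from a state $q\in Q_H$ and contain the same number of ticks, fewer than $h$, the state that agrees with $\delta(q,v')$ on $B$ and with $\delta(q,v)$ outside $B$ belongs to $Q_H$.

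This property can be tested in time polynomial in $|G|$ and $h$. It suffices to compute, for each $q$ and each $T<h$, the states reachable from $q$ in $H$ with exactly $T$ ticks.

**Proposition 2.** If DNNSCP is solvable and every channel with exactly one end in $B$ has weight at least $h$, then $H$ is $(B,h)$-exchangeable.

*Proof.* See Appendix B.

### C. Estimation automata

For $\sigma\in\tilde\Sigma_c$, let $R(\sigma)$ be the set of strings after which $\sigma$ must be enabled. For $\sigma\ne tick$, this is $\{s:s\sigma\in\mathcal L(H)\}$. The set $R(tick)$ consists of the $s\in\mathcal L(H)$ with $s\,tick\in\mathcal L(G)$ such that either $s\,tick\in\mathcal L(H)$ or no $e\in\Sigma_{for}$ has $se\in\mathcal L(H)$. Whether a string of $\mathcal L(H)$ lies in $R(\sigma)$ depends only on the state it reaches.

For $i\in\mathcal A^c(\sigma)$, define
$$C_i(\sigma)=\{t:\ tP_{o,i}(\sigma)\text{ is $i$-consistent with }s'\sigma\text{ for some }s'\in R(\sigma)\},$$
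$$D_i(\sigma)=\{s:\ s\sigma\sim_i s'\sigma\text{ for some }s'\in R(\sigma)\}.$$

The next proposition is the main technical step.

**Proposition 3.** Fix $i$, and suppose that $H$ is $(B_j,h_j)$-exchangeable for all $j\in\mathrm{In}(i)$. Let $N$ be the largest delay bound, or $0$ if there are no channels. Then $C_i(\sigma)$ and $D_i(\sigma)$ are accepted by nondeterministic automata with $\varepsilon$-moves and at most
$$M=(|Q|+1)^{3n\rho}(2N+3)^{3n} \tag{2}$$
states. These automata can be built in time polynomial in $M$ and $|G|$.

*Proof.* See Appendix C.

## IV. Distributed Nonblocking Supervisory Control

### A. Network coobservability

Network joint observability [11] concerns a run $\mu\in\mathcal L(\tilde H)$ and an event $\sigma\in\tilde\Sigma_c$ with $\mu\sigma\in\mathcal L(\tilde G)\setminus\mathcal L(\tilde H)$. It requires *every* supervisor in $\mathcal A^c(\sigma)$ to distinguish $\mu$ from each $\nu$ with $\nu\sigma\in\mathcal L(\tilde H)$. The necessity proof in [11] considers only one particular tuple of supervisors, and for $\sigma=tick$ the requirement is too strong.

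**Example 1.** Let $G_1$ have initial state $0$, transitions $0\xrightarrow{a}1$, $1\xrightarrow{b}2$ and $1\xrightarrow{tick}3$, and $tick$ loops at $0$, $2$ and $3$. Let $G_2$ be a single $tick$ loop. All states are marked, all events are controllable and locally observable, and $b$ is enforceable. One lossless channel $(1,2)$ with $N_{12}=1$ carries $a$ and $b$. The specification excludes state $3$.

DNNSCP is solved by letting supervisor 1 disable $tick$ exactly in state $1$, while supervisor 2 disables nothing. Yet network joint observability fails for $\mu=a$, $\nu=\varepsilon$ and $\sigma=tick$, because $\psi_2(a)=\psi_2(\varepsilon)$.

**Definition 5.** The specification is *network coobservable* if, for all $s\in\mathcal L(H)$ and $\sigma\in\tilde\Sigma_c$,
$$s\sigma\in\mathcal L(G)\setminus\mathcal L(H)\ \Rightarrow\ (\exists i\in\mathcal A^c(\sigma))\ s\notin D_i(\sigma). \tag{3}$$
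A string $s\sigma$ for which (3) fails is called a *violation*.

**Theorem 1.** DNNSCP is solvable if and only if

1. $\mathcal L(H)\tilde\Sigma_{uc}\cap\mathcal L(G)\subseteq\mathcal L(H)$;
2. the specification is network coobservable;
3. $K=\mathcal L(H)\cap\mathcal L_m(G)$ and $\overline K=\mathcal L(H)$.

In that case a solution is
$$S_i(t)=\tilde\Sigma_{uc,i}\cup\{\sigma\in\tilde\Sigma_{c,i}:t\in C_i(\sigma)\}. \tag{4}$$

*Proof.* See Appendix D.

### B. Verification and complexity

**Theorem 2.** For each fixed $n$ there is a constant $c$ with the following properties.

1. Solvability of DNNSCP can be decided in time $O(|G|^{c\rho})$ plus a polynomial in the input length. The delay bounds may be written in binary.
2. If DNNSCP is solvable, a solution can be computed within the same time in which each supervisor uses $O(|G|^{c\rho})$ bits of memory and $O(|G|^{c\rho})$ time per observed event.

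*Proof.* See Appendix E.

In particular, the problem is polynomial in the three cases listed after Definition 3. The next theorem shows that the dependence on $\rho$ cannot be avoided.

**Theorem 3.** Fix $n\ge2$.

1. Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $\mathcal C$ be a recursively enumerable class of networks with $n$ supervisors. Solvability of DNNSCP on the networks of $\mathcal C$ is decidable in polynomial time if and only if $\rho$ is bounded on $\mathcal C$.
2. Fix a topology and let the delay bounds be part of the input. If the topology has no cycle, solvability is decidable in polynomial time, even for binary bounds. Otherwise it is PSPACE-complete for unary bounds.
3. Under the Exponential Time Hypothesis (ETH), solvability cannot be decided in time $f(\rho)|G|^{o(\rho)}$ for any computable $f$, even when $n=2$.

The lower bounds hold even if no message can be lost, all events are controllable and locally observable, and all states are marked.

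*Proof.* See Appendix F.

**Remark 1.** The proof of Theorem 1 does not use the product form of $G$, so it also covers plants obtained by pruning a product, such as the example in [11]. Theorem 2 does need the product form, unless $\mathrm P=\mathrm{PSPACE}$. This is shown at the end of Appendix F.

**Remark 2.** As in [11], the standing assumptions concern $G$ only, so the closed loop may terminate in a marked state. Our reduction uses this possibility when two channels of the chosen bypass enter the same supervisor. It does not use it otherwise, and in particular not for $n=2$.

### C. Application

Two robots share a machine. Robot 1 works in cycles with phases $0,\dots,d$, where $d\ge1$ and each phase lasts one time unit. In phase $0$ it may execute an uncontrollable request $\alpha$, in which case it occupies the machine in phase $d$. In each time unit it may also report one of two inspection results. Robot 2 has a controllable event $\beta$, after which it occupies the machine until the next tick. The specification forbids simultaneous occupation, and all states are marked. One lossless channel $(1,2)$ with bound $N$ carries the requests and the reports.

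The plant has at most $8(d+1)$ states. The reports alone give $\tilde G$ at least $3^{N+1}$ states, since each of the last $N+1$ time units contributes one of two messages or none. However, $\rho=1$, so the cost in Theorem 2 is polynomial in $d$ and $\log(N+2)$.

Here the answer can also be checked by hand. If $N<d$, every request arrives before phase $d$ of its cycle, and supervisor 2 can disable $\beta$ exactly when required. If $N\ge d$, then $\alpha\,tick^d\beta\sim_2 tick^d\beta$, because $\alpha$ may remain unmatched. The first string is illegal and the second is legal. Hence DNNSCP is solvable exactly when $N<d$.

## V. Conclusion

We have given exact existence conditions for distributed nonblocking control with delays and losses, stated on the plant itself. For a fixed number of independent subsystems, the complexity of these conditions is governed by the bypass ratio. A bounded ratio gives a polynomial-time test and supervisors with polynomial memory. Under standard complexity assumptions, no enumerable class of networks with unbounded ratio admits such a test. The constant in Theorem 2 grows quickly with the number of supervisors, and we have not tried to optimize it.

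## Appendix

### A. Proof of Proposition 1

*Part 1.* The two strings have the same projection under $P_{o,i}$. Match each delivery with the event that produced the message. The pairs are in order by FIFO, and their lags lie in $[0,N_{ji}]$. An undelivered message outside $\Sigma_{L,ji}$ is still queued. It therefore follows all delivered messages and has age at most $N_{ji}$.

*Part 2.* Suppose that $t$ is $i$-consistent with $s$ and $s'$. Pair the occurrences in $s$ and $s'$ that are matched with the same letter of $t$. If that letter has date $\tau$, both dates lie in $[\tau-N_{ji},\tau]$. The unmatched occurrences are unchanged, so $s\sim_i s'$.

Conversely, suppose that $s\sim_i s'$. Start from $P_{o,i}(s)$ and insert one letter for each matched pair, at the larger of its two dates. On each channel these dates are nondecreasing, so the letters can be inserted in order. The resulting string is $i$-consistent with both $s$ and $s'$.

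*Part 3.* On a channel into $i\in I$, fix a matching that witnesses consistency, and call a matched message *due* at the date of its partner in $t_i$. On all other channels, regard every message as matched and due at its own date.

Execute $s\sigma$, inserting channel events only immediately before ticks. Before the tick that ends time unit $\tau$, first lose all queued unmatched messages that may be lost. Then deliver the messages due at $\tau$, by increasing sender and in FIFO order.

Each message is at the head of its queue when it is delivered. Indeed, earlier matched messages have been delivered, and earlier unmatched messages belong to $\Sigma_{L,ji}$ and have been lost.

Each tick is also possible. Let $T$ be the number of ticks of $s\sigma$, so that $\tau+1\le T$. A message still queued is either due at $\tau+1$ or later, or is unmatched with date at least $T-N_{ji}$. In both cases its date is at least $\tau+1-N_{ji}$.

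The run ends with $\sigma$, and each $i\in I$ observes $\mathrm{nf}_i(t_i)$. ∎

### B. Proof of Proposition 2

Let $q,v,v'$ be as in Definition 4. Call $w$ a *mixture* of $v$ and $v'$ if
$$P_B(w)=P_B(v'),\qquad P_{\mathcal A\setminus B}(w)=P_{\mathcal A\setminus B}(v).$$
A mixture $w$ exists because $v$ and $v'$ have equally many ticks. Since $G$ is a product, $w$ is defined in $G$ from $q$, and it reaches the state described in Definition 4. We show that it stays in $H$.

Let $\gamma$ be a solution. Choose $\mu\in\mathcal L(\tilde H)$ that reaches $q$ with empty queues, by delivering every message at once. Let $x$ be any string that is defined in $G$ from $q$ and has fewer than $h$ ticks. Form $\hat x$ as follows. On channels with both ends in $B$ or both ends outside $B$, deliver each message at once, in a fixed order of the channels. On the remaining channels, deliver and lose nothing. These channels have bounds of at least $h-1$, so $\mu\hat x$ is a run.

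For $l\in B$, the observation $\psi_l(\mu\hat x)$ depends on $x$ only through $P_B(x)$. For $l\notin B$, it depends on $x$ only through $P_{\mathcal A\setminus B}(x)$. Moreover, $\mu\hat v$ and $\mu\hat v'$ belong to $\mathcal L(\tilde H)=\mathcal L(\tilde G,\gamma)$.

Consider a prefix $xe$ of $w$ with $e\in\tilde\Sigma_c$, and let $l\in\mathcal A^c(e)$. If $l\in B$, then $v'$ has a prefix $x'e$ with $P_B(x')=P_B(x)$. Hence
$$e\in S_l(\psi_l(\mu\hat x'))=S_l(\psi_l(\mu\hat x)).$$
If $l\notin B$, the same argument applies with $v$. Thus $\mu\hat w\in\mathcal L(\tilde G,\gamma)=\mathcal L(\tilde H)$, and $\delta(q,w)\in Q_H$. ∎

### C. Proof of Proposition 3

Write $J=\mathrm{In}(i)$. For $j\in J$, cut a string of $\mathcal L(H)$ at its ticks numbered $h_j,2h_j,\dots$. The pieces that remain when these ticks are removed are its *$j$-windows*. Each contains fewer than $h_j$ ticks. The *$j$-signature* of the string is the sequence of states at the ends of its $j$-windows. Its last entry is the final state of the string.

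*Step 1: Gluing.* Suppose that $s^0$ and $s^j$, $j\in J$, belong to $\mathcal L(H)$ and have equally many ticks. Suppose also that $s^j$ and $s^0$ have the same $j$-signature for every $j$. We claim that some $s'\in\mathcal L(H)$ reaches the same state as $s^0$ and satisfies
$$P_{B_0}(s')=P_{B_0}(s^0),\qquad P_{B_j}(s')=P_{B_j}(s^j)\quad(j\in J). \tag{5}$$

Start with $y=s^0$ and treat the indices $j$ in order of nondecreasing $h_j$. We maintain that $y\in\mathcal L(H)$ and that $y$ has the same $j$-signature as $s^0$ for every untreated $j$.

When $j$ is treated, corresponding $j$-windows of $y$ and $s^j$ have the same initial state, the same final state and the same number of ticks. Replace each window of $y$ by a mixture that takes its $B_j$-part from $s^j$ and the rest from $y$. Every prefix of this mixture is a mixture of prefixes of the two windows. By exchangeability, the mixture stays in $H$. It ends in the common final state of the two windows, so the separating tick that follows it, if any, is still defined in $H$.

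The new string therefore lies in $\mathcal L(H)$. Its $j$-signature and its projections on the other groups are unchanged. For an untreated $j'$, the number $h_j$ divides $h_{j'}$, since both are powers of two. Hence the $j'$-signature consists of fixed entries of the $j$-signature and is also unchanged. After the last index has been treated, $s'=y$ satisfies the claim.

*Step 2: The automaton for $D_i(\sigma)$.* The automaton reads a string $x$ and guesses $s^0$ and the $s^j$ by running copies of $H$, numbered $0$ and $j\in J$. Let $T_0$ and $T_j$ be the numbers of ticks that the copies have executed. A state records:

- the current state of every copy;
- the residue of $T_0$ modulo $\max_j h_j$, if $J\neq\emptyset$;
- for each $j$, the difference $d_j=T_0-T_j$, restricted to $|d_j|\le N_{ji}+1$;
- for each $j$, a list of the $j$-signature entries produced by one of the copies $0$ and $j$ but not yet by the other;
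- for each $j$, two timers with values in $\{\mathrm{off},0,\dots,N_{ji}\}$, one for the input and one for copy $j$.

Initially all copies are at $q_0$, the residue and the differences are zero, the lists are empty and the timers are off. The moves are listed below. A move that would take a value out of its range is not allowed.

(a) A letter of $\tilde\Sigma_{o,i}$, including $tick$, is read from the input and executed by copy $0$ in one move. Copy $0$ executes all other events as $\varepsilon$-moves.

(b) Copy $j$ executes events outside $\Sigma_{ji}$, including $tick$, as $\varepsilon$-moves.

(c) A letter of $\Sigma_{ji}$ may be *matched*, that is, read from the input and executed by copy $j$ in one move. This requires that $|d_j|\le N_{ji}$ and that both timers for $j$ are off.

(d) A letter of $\Sigma_{ji}$ may be *unmatched*, that is, only read from the input or only executed by copy $j$. If it is outside $\Sigma_{L,ji}$ and the timer of its side is off, that timer is set to $0$. A running timer increases with each tick of its side.

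(e) All other input letters are skipped.

(f) When copy $0$ or copy $j$ executes a tick whose number is a multiple of $h_j$, list $j$ is updated with the state that the copy leaves. If the other copy has not yet executed the tick with this number, the state is appended to the list. Otherwise it must equal the head of the list, which is removed.

The residue and the differences determine which case of (f) applies. A state is accepting if all $d_j$ are zero and all copies are in one and the same state, reached by strings of $R(\sigma)$. If $\sigma=tick$, we also require, for each $j$, that neither timer for $j$ equals $N_{ji}$.

*Step 3: Soundness.* An accepting computation produces strings that satisfy the hypotheses of Step 1. The glued string $s'$ belongs to $R(\sigma)$. Since $i\in B_0$, (5) and (a) give $P_{o,i}(s')=P_{o,i}(x)$. Since $j\in B_j$, the strings $s'$ and $s^j$ contain the same letters of $\Sigma_{ji}$, in the same order and at the same dates.

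The moves (c) pair such letters in order with letters of $x$, and the lag of a pair is the current value of $d_j$. Let $T$ be the number of ticks of $x$. The timers ensure that every unmatched letter outside $\Sigma_{L,ji}$ follows all matched letters of its string and has date at least $T-N_{ji}$. If $\sigma=tick$, its date is at least $T+1-N_{ji}$. Appending $\sigma$ adds no letter of $\Sigma_{ji}$, and it increases $T$ exactly when $\sigma=tick$. Hence $x\sigma\sim_i s'\sigma$.

*Step 4: Completeness.* Suppose that $x\sigma\sim_i s'\sigma$ with $s'\in R(\sigma)$. Let every copy execute $s'$, so that all comparisons in (f) succeed. Copy $0$ can follow (a), because $P_{o,i}(x)=P_{o,i}(s')$.

For each $j$, we schedule copy $j$ against the input so that matched letters are simultaneous. Treat the beginnings and the ends of $x$ and $s'$ as two further pairs. At every pair, $|d_j|\le N_{ji}$. Between consecutive pairs, each side must execute a given number of ticks. While both sides have ticks left, let a side that is not ahead take the next one. This keeps $|d_j|\le\max(N_{ji},1)$. Once only one side has ticks left, $d_j$ moves monotonically to its value at the next pair. Thus $d_j$ stays in range.

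The schedule for $j$ constrains only copy $j$ relative to the input, so the schedules for different $j$ can be merged. By Definition 1, the timers are off at all matches, stay in range and pass the final test. Hence $x$ is accepted.

*Step 5: The automaton for $C_i(\sigma)$.* In (c), require $0\le d_j\le N_{ji}$. In (d), forbid unmatched input letters. Steps 3 and 4 then apply with $i$-consistency in place of $\sim_i$.

*Step 6: Size.* List $j$ has at most $\lceil(N_{ji}+1)/h_j\rceil$ entries, and this is at most $2\rho$ by (1). Since $|J|\le n-1$, the number of states is at most
$$|Q|^n(N+1)\left[(2N+3)(|Q|+1)^{2\rho}(N+2)^2\right]^{n-1}\le M .$$
The transitions are computed directly from (a)–(f). ∎

### D. Proof of Theorem 1

We first dispose of the marking requirements. Suppose that $\mathcal L(\tilde G,\gamma)=\mathcal L(\tilde H)$. Every run can be extended by emptying its queues and then following any plant continuation with immediate deliveries. In particular, $\psi$ maps the runs onto $\mathcal L(G)$. Hence $\mathcal L_m(\tilde G,\gamma)=\mathcal L_m(\tilde H)$ is equivalent to $K=\mathcal L(H)\cap\mathcal L_m(G)$. Given this equality, the same extension shows that $\gamma$ is nonblocking exactly when $\overline K=\mathcal L(H)$.

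It remains to show that conditions 1 and 2 hold if and only if some admissible $\gamma$ has $\mathcal L(\tilde G,\gamma)=\mathcal L(\tilde H)$.

**(If.)** Define $\gamma$ by (4). Let $\mu\sigma$ be a run with $\sigma\in\tilde\Sigma_c$ and $\psi(\mu)\in R(\sigma)$. Part 1 of Proposition 1, applied to $\mu\sigma$, gives $\psi_i(\mu)\in C_i(\sigma)$ for every $i\in\mathcal A^c(\sigma)$. So all these supervisors enable $\sigma$. By the definition of $R(\sigma)$, this shows both that $\gamma$ is admissible and that $\mathcal L(\tilde H)\subseteq\mathcal L(\tilde G,\gamma)$.

For the reverse inclusion, let $\mu\in\mathcal L(\tilde H)$ and $\mu\sigma\in\mathcal L(\tilde G)\setminus\mathcal L(\tilde H)$, and put $s=\psi(\mu)$. Deliveries and losses do not change the plant string, so $\sigma$ is a plant event. It is controllable by condition 1. By condition 2, some $i\in\mathcal A^c(\sigma)$ has $s\notin D_i(\sigma)$.

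If $\psi_i(\mu)$ were in $C_i(\sigma)$, then $\psi_i(\mu\sigma)$ would be $i$-consistent both with $s\sigma$ and with $s'\sigma$ for some $s'\in R(\sigma)$. Part 2 of Proposition 1 would give $s\in D_i(\sigma)$, a contradiction. So $S_i$ disables $\sigma$, and the closed loop never leaves $\mathcal L(\tilde H)$.

**(Only if.)** Let $\gamma$ be any admissible tuple with $\mathcal L(\tilde G,\gamma)=\mathcal L(\tilde H)$. Let $s\in\mathcal L(H)$, $\sigma\in\tilde\Sigma_{uc}$ and $s\sigma\in\mathcal L(G)$. Choose a run $\mu\sigma$ with $\psi(\mu)=s$. Then $\mu$ is in the closed loop, and so is $\mu\sigma$. This proves condition 1.

Now suppose that $s\sigma$ is a violation. For each $i\in\mathcal A^c(\sigma)$, part 2 of Proposition 1 gives $s_i\in R(\sigma)$ and a string $t_i$ that is $i$-consistent with both $s\sigma$ and $s_i\sigma$. Part 3 gives a single run $\mu\sigma$ with $\psi(\mu)=s$, and runs $\nu_i\sigma$ with $\psi(\nu_i)=s_i$, such that
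$$\psi_i(\mu\sigma)=\mathrm{nf}_i(t_i)=\psi_i(\nu_i\sigma)\qquad(i\in\mathcal A^c(\sigma)).$$
Hence $\psi_i(\mu)=\psi_i(\nu_i)$.

Supervisor $i$ enables $\sigma$ after $\nu_i$. If $s_i\sigma\in\mathcal L(H)$, this holds because $\nu_i\sigma$ is in the closed loop. Otherwise $\sigma=tick$, and it holds by admissibility. Thus every $i\in\mathcal A^c(\sigma)$ enables $\sigma$ after $\mu$. We obtain $\mu\sigma\in\mathcal L(\tilde G,\gamma)\setminus\mathcal L(\tilde H)$, a contradiction. ∎

### E. Proof of Theorem 2

Conditions 1 and 3 of Theorem 1 can be checked in polynomial time, so assume that they hold. To avoid a dependence on large delay bounds, we activate the channels in order of increasing bound. Initially no channel is active. Each stage works with the subnetwork of active channels, whose bypass ratio is at most $\rho$.

1. For every supervisor $i$, compute the pairs $(B_j,h_j)$ of the subnetwork and test exchangeability. If a test fails, answer "unsolvable".
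2. Build the automata of Proposition 3 for the subnetwork. For each $\sigma\in\tilde\Sigma_c$, search the product of $H$ and the automata for $D_i(\sigma)$, $i\in\mathcal A^c(\sigma)$, for a violation. If there is none, answer "solvable".
3. Otherwise take a violation $s\sigma$ given by a shortest path in such a product, and let $T$ be its number of ticks. If every inactive channel has bound at least $T$, answer "unsolvable".
4. Otherwise activate the inactive channels of least bound and begin a new stage.

*Correctness.* In step 1, each $h_j$ is at most the weight of an active channel, and all inactive channels have larger weights. So in the full network, too, every channel with exactly one end in $B_j$ has weight at least $h_j$. Proposition 2 justifies the answer.

In step 2, define the supervisors by (4) for the subnetwork, and let them ignore letters received on inactive channels. Parts 1 and 2 of Proposition 1 remain valid when these channels are ignored. The "if" part of Appendix D uses nothing else about the channels, so these supervisors solve DNNSCP on the full network.

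In step 3, all strings that witness the violation have $T$ ticks. On an inactive channel, the empty matching satisfies Definition 1, because $T-N_{ji}\le0$. So $s\sigma$ is also a violation for the full network, and Theorem 1 justifies the answer.

*Running time.* There are at most $n^2$ stages. Let $N$ be the largest active bound in a stage, with $N=0$ at first, and let $M$ be given by (2). For fixed $n$, the stage takes time polynomial in $|G|$ and $M$, apart from comparisons of the input bounds.

Each product has at most $|Q|M^n$ states, so $T\le|Q|M^n$. If another stage follows, its largest active bound $N'$ is less than $T$. Hence
$$2N'+3\le3|Q|M^n=3|Q|(|Q|+1)^{3n^2\rho}(2N+3)^{3n^2}.$$
Since $n$ is fixed, induction over the stages gives $2N+3\le|G|^{O(\rho)}$ and $M\le|G|^{O(\rho)}$ in every stage.

*Implementation.* For each $\sigma\in\tilde\Sigma_{c,i}$, supervisor $i$ stores the set of states that the last stage's automaton for $C_i(\sigma)$ can reach on the current observation. It enables $\sigma$ when this set contains an accepting state. Storing and updating these sets costs a polynomial in $M$ and $|G|$. ∎

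### F. Proof of Theorem 3

We use three known results.

- Deciding whether given deterministic finite automata (DFAs) accept a common word is PSPACE-complete [15].
- The $k$-Clique problem is W[1]-complete [16].
- Under ETH, $k$-Clique on a graph with vertex set $V$ cannot be solved in time $f(k)|V|^{o(k)}$ for any computable $f$ [17].

A simple graph has a $k$-clique exactly when the following $k$ DFAs accept a common word. The $r$th accepts the words of $V^k$ whose $r$th letter is adjacent to all later letters, and it has $O(k|V|)$ states.

**Lemma 1.** Fix $n$. Given DFAs $A_1,\dots,A_k$ and a network on $n$ supervisors with $\rho>(n+1)k$, one can construct an instance of DNNSCP on that network which is solvable if and only if the DFAs have no common word. The construction takes time polynomial in the size of the DFAs and the largest delay bound $N$. The instance satisfies the restrictions at the end of Theorem 3.

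*Proof.* We may assume that the DFAs are complete, have disjoint state sets and each have a final state. Let $\Delta$ be the union of their state sets, and let $\delta_r$ be the transition function of $A_r$.

*A labeled graph.* We build a directed graph with a root. Every other node $u$ has two labels $\lambda_0(u),\lambda_1(u)\in\Delta\cup\{\varepsilon\}$. In the table, $1\le r\le k$.

| Node | $\lambda_0$ | $\lambda_1$ |
|---|---|---|
| $I_r$ | the initial state of $A_r$ | $\varepsilon$ |
| $(a,r,p)$, for an input letter $a$ and a state $p$ of $A_r$ | $\delta_r(p,a)$ | $p$ |
| $(r,f)$, for a final state $f$ of $A_r$ | $\varepsilon$ | $f$ |
| $W_1,\dots,W_{N+1},Z$ | $\varepsilon$ | $\varepsilon$ |

The edges are chosen so that a walk from the root first visits $I_1,\dots,I_k$. It continues with any number of blocks $(a,1,p_1),\dots,(a,k,p_k)$, where the letter $a$ is constant within a block. It then visits nodes $(1,f_1),\dots,(k,f_k)$, followed by $W_1,\dots,W_{N+1},Z$. The only successor of $Z$ is $Z$.

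For a walk $\pi$ that reaches $W_1$, let $X_0(\pi)$ and $X_1(\pi)$ be the concatenations of its labels $\lambda_0$ and $\lambda_1$. Compare these words $k$ letters at a time. They are equal exactly when the states named in the walk form accepting computations of all the DFAs on the sequence of block letters. Hence some such walk has $X_0(\pi)=X_1(\pi)$ if and only if the DFAs have a common word. Also, the $g$th letter of $X_0(\pi)$ comes from the $g$th node after the root, and the $g$th letter of $X_1(\pi)$ comes from the $(g+k)$th.

*The bypass.* Choose a channel $(j,i)$ that attains $\rho$, and put $b=b_{ji}$. Then $N_{ji}\ge(n+1)kb$. Take a bypass of weight $b$ with as few channels as possible, and let $j=v_0,v_1,\dots,v_m$ be its vertices. They are distinct, and the path does not use the channel $(j,i)$, whose weight exceeds $b$. Either $v_m=i$, or $i$ is not on the path and $(v_m,i)$ is a channel.

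The channels of the path contain no directed cycle. We can therefore give its vertices distinct ranks $\mathrm{rk}(v)\in\{0,\dots,m\}$ that increase along each of these channels. Divide time into *rounds* of $\ell=mb+2$ time units, with *phases* $0,\dots,\ell-1$. Since $m\le n-1$, we have $\ell\le(n+1)b$, and so
$$k\ell\le N_{ji}. \tag{6}$$

*The plant.* Each subsystem $v$ on the path stores the phase, a current node (initially the root), and whether it has moved in the present round. In phase $\mathrm{rk}(v)b$ it must execute exactly one *move* $\langle v,u\rangle$ to a successor $u$ of its node.

Subsystem $j$ has two further duties. It begins by executing one of two events that fix a *mode* $\kappa\in\{0,1\}$. After each move to a node $u$, it executes the event $\lambda_\kappa(u)$ in the same time unit, unless this label is $\varepsilon$. In every subsystem, $tick$ is inactive exactly while a required event is outstanding.

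Subsystem $i$, whether or not it is on the path, stores the phase and has an additional event $\sigma$. This event is active in phase $\ell-1$ as long as it has not occurred, and the state records its occurrence. Each remaining subsystem is a single $tick$ loop.

All states are marked. All events are controllable and locally observable, and all events except $tick$ are enforceable. The standing assumptions of Section II hold, and for fixed $n$ the plant has polynomial size.

*The messages.* Each channel of the path carries the moves of its sender. The channel $(j,i)$ carries $\Delta$. If $v_m\ne i$, then $(v_m,i)$ carries the moves of $v_m$. Nothing else is sent, and nothing can be lost.

*The specification.* A state is illegal in two cases.

- (F1) For some channel $(v,v')$ of the path, $v'$ has moved in the present round and the nodes of $v$ and $v'$ differ.
- (F2) The event $\sigma$ has occurred, but subsystem $j$ is not both in mode $0$ and at node $Z$.

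Let $H$ be the accessible subautomaton on the other states. In each round a sender on the path moves before its receiver, and the node $Z$ is never left. Hence only two kinds of transitions leave $H$. One is a move that disagrees with a sender on the path. The other is an occurrence of $\sigma$ when subsystem $j$ is not both in mode $0$ and at $Z$. In a string of $\mathcal L(H)$ that ends in phase $\ell-1$, all subsystems on the path have followed the same walk.

*Case 1: There is a common word.* Choose a walk $\pi$ that ends at $Z$ and has $X_0(\pi)=X_1(\pi)$. For $\kappa=0,1$, let $s_\kappa$ be the string in which the mode is $\kappa$ and all subsystems on the path follow $\pi$, up to phase $\ell-1$ of the last round and without $\sigma$. Then $s_0\sigma\in\mathcal L(H)$, $s_1\in\mathcal L(H)$ and $s_1\sigma\in\mathcal L(G)\setminus\mathcal L(H)$.

The two strings have the same projection under $P_{o,i}$. On $(j,i)$ they send the same word, with dates that differ by $k\ell$. On all other channels into $i$ they send the same messages at the same dates. By (6), $s_1\sigma\sim_i s_0\sigma$. Since $\mathcal A^c(\sigma)=\{i\}$, the instance is unsolvable by Theorem 1.

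*Case 2: There is no common word.* Let each supervisor $v'$ on the path enable $\langle v',u\rangle$ exactly when all its senders on the path have reported a move to $u$ in the present round. The channels of the path have bounds of at most $b-1$, so these reports arrive before the phase of $v'$ begins. Thus exactly the illegal moves are disabled.

Supervisor $i$ learns the walk $\pi$ from its own moves or from the channel $(v_m,i)$. The position of a node in $\pi$ is the number of the round in which it was entered. Let supervisor $i$ enable $\sigma$ exactly when the part of $\pi$ known to it shows that $W_1$ was entered at least $N+1$ rounds earlier, and the word received from $j$ equals $X_0(\pi)$.

In phase $\ell-1$, the first of these conditions implies that the current node is $Z$. Conversely, if the current node is $Z$, then all messages sent up to the round of $W_1$ have arrived. So the first condition holds, and the word received from $j$ is $X_\kappa(\pi)$. Since $X_0(\pi)\ne X_1(\pi)$, the second condition then holds exactly when $\kappa=0$. Thus $\sigma$ is enabled exactly when it is legal.

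All other events, including $tick$, are always enabled, and all states are marked. These supervisors solve DNNSCP. ∎

We now prove the three parts of Theorem 3.

*Part 1.* If $\rho$ is bounded on $\mathcal C$, apply Theorem 2. Otherwise, given an instance of $k$-Clique, enumerate $\mathcal C$ until a network with $\rho>(n+1)k$ appears. The time spent and the delay bounds found depend only on $k$. Lemma 1 then yields, in time $f(k)|V|^{O(1)}$ with $f$ computable, an instance that is solvable exactly when there is no $k$-clique. A polynomial-time test on $\mathcal C$ would therefore give $\mathrm{FPT}=\mathrm W[1]$.

*Part 2.* A topology without cycles has $\rho=1$, so Theorem 2 applies. Otherwise choose a channel $(j,i)$ on a cycle. Give it the bound $2(n+1)k$, and give all other channels the bound $1$. The rest of the cycle is a bypass of weight $2$, so $\rho>(n+1)k$. Lemma 1 gives PSPACE-hardness, since PSPACE is closed under complement.

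For membership, check conditions 1 and 3 of Theorem 1, and perform steps 1 and 2 of Appendix E with all channels active. For unary bounds, the exchangeability tests take polynomial time. Since $\rho\le N+1$, the states of the automata in Appendix C have descriptions of polynomial length. A violation can thus be guessed move by move in polynomial space, and Savitch's theorem applies.

*Part 3.* Take $n=2$, $N_{12}=1$ and $N_{21}=6k$. Then $\rho=3k+1$, and Lemma 1 turns an instance of $k$-Clique with $k\le|V|$ into an instance of DNNSCP of size $|V|^{O(1)}$. An algorithm with running time $f(\rho)|G|^{o(\rho)}$ would solve $k$-Clique in time $f'(k)|V|^{o(k)}$ for a computable $f'$, contradicting ETH. ∎

Finally, we justify the last claim of Remark 1. Apply Lemma 1 to arbitrary DFAs and the network of Part 3. Delete the states of type (F1) from the plant, and remove the channel $(1,2)$. The plant now forces subsystem 2 to copy the moves of subsystem 1, so supervisor 2 has nothing to disable. The arguments about $\sigma$ in Cases 1 and 2 are unchanged. Hence, for plants that need not be products, the problem is PSPACE-hard already with one channel, where $\rho=1$.
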